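\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\epsilon}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\T}{\mathcal T}
\begin{document}

\begin{center}
{\Large\bf The Entropy of a Hidden Inhomogeneous Ferromagnet:\\[1mm]
a Phase Transition in the Noise in Three Dimensions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
When a Markov chain with positive transition probabilities is sent through a binary symmetric channel, the entropy of the output is analytic in the noise parameter $\eps$, and the hidden spins, given the output, have exponentially decaying correlations. We show that both properties can fail for nearest neighbor ferromagnetic Ising sources on $\Z^d$, $d\ge3$. Our sources have site-dependent couplings (nonnegative, some zero) and fields (of both signs), which take finitely many values. In one example the conditional law of the hidden spins has long-range order for all $\eps$ in an interval $[\eps_0,1/2]$. In another the entropy per site is analytic near $\eps=0$, but is not infinitely differentiable near some $\eps_c<1/2$. For $d\le2$ we show that averaged conditional correlations tend to zero with distance, uniformly over all ferromagnets.
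\end{abstract}

\noindent{\bf Key words:} hidden Markov field, entropy, random-field Ising model, noise threshold

\section{Introduction}

A hidden Markov process is what a receiver sees when a Markov chain is sent through a memoryless channel. Its entropy determines how far the received sequence can be compressed, and how much it says about the source. Zuk, Kanter and Domany \cite{ZKD} studied the binary symmetric case by writing the probability of a received sequence as the partition function of an Ising chain in a field of random signs. Each field configuration is weighted by its own partition function, so the replica index is $1$ rather than $0$. They expanded the entropy in the noise parameter $\eps$, observed that the coefficients can be read off from short chains, and asked how far the series converges.

For chains the qualitative picture is settled. The observation on short chains was proved in \cite{ZDKA}. With positive transition probabilities, the finite-window bounds on the entropy converge exponentially \cite{Birch}, and the entropy is analytic at every physical value of $\eps$ \cite{HM}. The noise never causes a phase transition.

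The Ising form makes sense on any lattice, and in higher dimensions it is the standard model of image restoration \cite{GG}. There the noise can cause a transition. This happens for sources with parity constraints, at the decoding threshold \cite{DKLP}, and it happens when products of neighboring spins are observed \cite{RvH}.

For a ferromagnet observed spin by spin, the known results point the other way. Uniqueness of the Gibbs state is inherited by the conditional law \cite{RvH}. Under Gaussian observations, the FKG inequality shows that observing weakens the influence of a boundary on average \cite{AEGP}. The noisy Ising model can fail to be Gibbsian \cite{EFHR}, but this is shown using atypical outputs. The planar model with typical outputs is studied in \cite{planar}. There is also a simple argument against a transition. Two competing states of a ferromagnet differ in their magnetization. If they differ over a large region, the receiver should see which one is present, however strong the noise.

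In this paper we show that this argument fails in three dimensions, once the couplings and fields may vary from site to site. The main object is a {\it hidden wire}. This is a ferromagnet in $\Z^3$ which couples two arbitrarily distant spins as strongly as one fixed bond, and whose entire noisy output says little about them. Neither the size of the couplings nor the required noise level depends on the distance. Hidden wires give long-range order at replica index $1$. They also allow us to place trees in $\Z^3$, and this produces a singularity of finite order in the entropy. We know of no earlier example of either effect for a ferromagnet on $\Z^d$ observed spin by spin.

Several ingredients come from elsewhere. Recursive substitution of a network into itself goes back to Moore and Shannon \cite{MS}, and was used to protect circuits against random leakage in \cite{AIS}. Spreading a signal over many rarely active blocks is the idea of the tribes function \cite{BL}. The second moment bound is the usual tool for hiding a random trail in noise \cite{ACHZ,BP}. On trees, it is known that an asymmetric channel can allow reconstruction from clean leaves but not from very noisy ones \cite{Mossel,JM}. Our routing in three dimensions is in the spirit of \cite{KB}.

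In Sec.~2 we define the model and state the results. Sec.~3 bounds the information revealed by a network built by substitution. Hidden wires are constructed in Sec.~4, and the singularity of the entropy in Sec.~5. Sec.~6 treats low noise and low dimension, and Sec.~7 is a summary. A routing lemma is proved in the Appendix.

\section{A Hidden Markov Field and the Random-Field Ising Model}

\subsection{The field and its entropy}

A {\it ferromagnet} on a finite graph is a law on spins $s_x=\pm1$ of the form
\begin{equation}
P(S)\propto\exp\Big(\sum_{xy}J_{xy}s_xs_y+\sum_xh_xs_x\Big),\qquad J_{xy}\ge0,\quad h_x\in\mathbb R .
\end{equation}
We call the $J_{xy}$ and $h_x$ its {\it parameters}. On $\Z^d$ only nearest neighbors are coupled, and a {\it source} is a Gibbs state for such parameters. Distances are taken in the maximum norm.

The channel flips each spin independently with probability $\eps\le1/2$. The output is $R=(r_x)$, and its law is $Q$. With $\Lambda_L=[-L,L]^d\cap\Z^d$, the entropy per site is
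\begin{equation}\label{H}
H(\eps)=-\lim_{L\to\infty}\frac1{|\Lambda_L|}\sum_{R_{\Lambda_L}}Q(R_{\Lambda_L})\log Q(R_{\Lambda_L}),
\end{equation}
when the limit exists. Logarithms are natural.

\subsection{The Ising form, and the results}

Put $e^{2K}=(1-\eps)/\eps$. Given $R$, the spins form a ferromagnet with the same couplings and with fields $h_x+Kr_x$. In finite volume $Q(R)$ is proportional to the partition function of this model, as in \cite{ZKD}. Let $m^\pm_\Lambda(R)$ be its magnetization at the origin, in a finite set $\Lambda\ni0$ with $\pm$ boundary conditions. The symbol $\E$ averages over the output.

\begin{theorem}\label{order}
Let $d\ge3$. There are a finite set $\mathcal A\subset\mathbb R$ and a number $\eps_0<1/2$ with the following properties.

(a) For every $L$ there is a finite ferromagnet in $\Z^d$, with parameters in $\mathcal A$, and two sites $a,b$ at distance at least $L$, such that for all $\eps\in[\eps_0,1/2]$
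\[
\E\,\Cov(s_a,s_b\mid R)\ge\frac12,\qquad
I\big(r_a;r_b\mid (r_x)_{x\ne a,b}\big)\ge\frac{(1-2\eps)^4}{8}.
\]

(b) There is a source on $\Z^d$, with parameters in $\mathcal A$, such that
\[
\E\,[m^+_\Lambda(R)-m^-_\Lambda(R)]\ge1
\]
for all finite $\Lambda\ni0$ and all $\eps\in[\eps_0,1/2]$.
\end{theorem}

By the second bound in (a), a window that omits $b$ overestimates the conditional entropy of $r_a$ by a fixed amount, however large it is. In (b), the random-field model has more than one Gibbs state with probability at least $1/2$. For small $\eps$ all the fields $h_x+Kr_x$ are large, so Dobrushin's condition \cite{FV} holds and the Gibbs state is unique for every $R$. The source in (b) therefore has a transition driven by the noise.

\begin{theorem}\label{entropy}
Let $d\ge3$. There is a ferromagnet on $\Z^d$, with finitely many parameter values and a unique Gibbs state, for which the limit (\ref{H}) exists for every $\eps$ and has the following properties.

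(a) $H$ is analytic at $\eps=0$.

(b) For some $\eps_c\in(0,1/2)$ and some integer $\nu$, the function $H$ is not of class $C^\nu$ on any neighborhood of $\eps_c$.

The parameters agree with periodic ones outside sets of arbitrarily small density.
\end{theorem}

The dimension in Theorem \ref{order}(a) cannot be lowered.

\begin{proposition}\label{plane}
Let $0<\eps<1/2$. For every finite ferromagnet in $\Z^2$, and any two sites $a,b$ at distance $L\ge2$,
\[
\E\,\Cov(s_a,s_b\mid R)\le\frac{1}{1-2\eps}\sqrt{\frac{32\,\eps(1-\eps)}{\log L}} .
\]
\end{proposition}

It is enough to prove the two theorems for $d=3$. In higher dimensions we use uncoupled copies on parallel three-dimensional sublattices.

\section{The Information Revealed by a Network}

Fix a large integer $k$, and set
\begin{equation}
M=k^2,\qquad J=\log M,\qquad B=12M^{3/4},\qquad \alpha^2=\frac{15\log M}{M}.
\end{equation}
We will impose finitely many absolute lower bounds on $k$. All constants may depend on $k$. The strength of the channel is measured by
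\[
\kappa=\frac{(1-2\eps)^2}{\eps(1-\eps)} ,
\]
which tends to $0$ as $\eps\to1/2$. It is the $\chi^2$ divergence between the outputs of a plus spin and a minus spin, where $\chi^2(Q\|Q')=\sum(Q-Q')^2/Q'$.

A {\it link} is a finite ferromagnet with two marked spins $s_a,s_b$, such that the sum of the Boltzmann weight over all other spins is proportional to $e^{Js_as_b}$. A {\it tag} has one marked spin, and this sum does not depend on it. The marked spins are the {\it terminals}, and they carry no field. The other spins form the {\it interior}.

Let $Q_u$ be the law of the noisy interior when the terminals take the value $u$. Write $Q_-$ for the case in which all terminals are minus. The {\it leak} of a link or tag is
\[
\lambda=\max_u\chi^2(Q_u\|Q_-).
\]
A single bond of coupling $J$ is a link with leak $0$.

A {\it frame} is a link or tag in which some bonds of coupling $J$, and some interior sites, are marked as {\it slots}. We fill a frame by replacing each marked bond by a link, and by attaching a tag at each marked site. The result is again a link or a tag, and the law of the spins of the frame does not change. A slot is {\it active} if at least one of its (one or two) spins is plus. For a frame, put
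\[
\gamma=\max_u\sum_{\text{slots }e}P(e\text{ active}\mid u)^2,\qquad
p_0=P(\text{all spins minus}\mid\text{terminals minus}).
\]

\begin{lemma}\label{fill}
Let a frame have at most $N$ spins and at most $N$ slots. Fill it with links and tags of leak at most $\eta$. If $N(\eta+\kappa)\le1$, the result has leak at most
\[
\frac8{p_0}(\gamma\eta+N\kappa).
\]
In particular, the leak is at most $\eta/2+16N\kappa$ if
\begin{equation}\label{good}
\gamma\le1/32\qquad\text{and}\qquad p_0\ge1/2 .
\end{equation}
\end{lemma}

\begin{proof}
Given the configuration $S$ of the frame, the output has a product law $Q^S$. It has one factor for each interior spin of the frame and one for each slot. Let $\rho$ be this law for the all-minus configuration.

The sum $\sum Q^SQ^{S'}/\rho$ is a product of nonnegative factors. A spin contributes $1+\kappa$ if it is plus in both $S$ and $S'$, and $1$ otherwise. A slot contributes $1$ unless it is active in both, and then at most $1+\eta$, by the Cauchy--Schwarz inequality.

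Take $S,S'$ independent given the terminal value $u$, and let $X$ be the number of slots active in both. The mean of $X$ is at most $\gamma$. Since $e^x\le1+2x$ on $[0,1]$,
\[
\chi^2(Q_u\|\rho)\le \big\langle e^{\eta X+N\kappa}\big\rangle-1\le2(\gamma\eta+N\kappa).
\]
Finally $Q_-\ge p_0\rho$. The triangle inequality in $L^2(\rho)$ gives
\[
\chi^2(Q_u\|Q_-)\le\frac1{p_0}\sum\frac{(Q_u-Q_-)^2}{\rho}\le\frac4{p_0}\max_{u'}\chi^2(Q_{u'}\|\rho).\qedhere
\]
\end{proof}

The probabilities enter $\gamma$ squared. A rarely active branch, on the other hand, contributes to the coupling between the terminals in proportion to its probability. The construction rests on this difference.

\section{Hidden Wires}

\subsection{The couplings}

Let $W_1,\dots,W_t$ be graphs with two terminals each. Their {\it bundle} is built as follows. Join $W_1,\dots,W_t$ in series, with junction vertices $c_0,\dots,c_t$, and take $M$ disjoint copies of this {\it branch}. Join every copy of $c_0$ to a new vertex $a'$, and every copy of $c_t$ to a new vertex $b'$. Finally add terminals $a,b$ and edges $aa'$, $b'b$.

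A {\it wire} is either a single edge or a bundle of at most $B$ wires. Its degrees are at most $M+1$, and its terminals have degree one.

To fit a graph in the lattice we must enlarge its vertices. An {\it $N_0$-thickening} replaces each vertex by a tree with at most $N_0$ sites, and each edge by one bond between the corresponding trees. The terminals of a thickened wire are the outer ends of its two end bonds. The rest of the two outer trees is not counted as part of the wire.

We use two kinds of bonds, which depend on a small number $\omega$. A {\it stiff bond} has weight $1$ if its spins agree and $\omega$ otherwise. A {\it gate of activity $z$} from $x$ to $y$ has weight
\[
1\ \text{ if } s_y=-1,\qquad z\ \text{ if } s_x=s_y=+1,\qquad \omega\ \text{ if } s_x=-1,\ s_y=+1 .
\]
For $0<\omega<\min(1,z)$ each of these is a ferromagnetic bond together with finite fields.

\begin{lemma}\label{wire}
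For every $N_0$ there are a finite set $\mathcal A$ and a constant $C$ with the following property. Every $N_0$-thickening of a wire can be made into a link, with parameters in $\mathcal A$, whose leak is at most $C\kappa$ whenever $\kappa\le1/C$.
\end{lemma}

\begin{proof}
A single edge receives the coupling $J$. For a thickened bundle, we form a frame by replacing each copy of each $W_i$ by a slot between its terminals. The bonds inside the trees are stiff. The edges from $a'$ to $c_0$ and from $b'$ to $c_t$ are gates of activity $\alpha$. Let $a^*,b^*$ be the inner ends of the two end bonds, and condition for now on their spins.

Consider first $\omega=0$. Each tree then acts as one spin, and the branches are independent. Normalize a slot to have weight $1$ for agreement and $e^{-2J}=M^{-2}$ for disagreement. Let $z_0$ and $z_1$ be the sums of $\binom tjM^{-2j}$ over even and over odd $j$. Since $t\le B\le M$, we have $1\le z_0\le1+M^{-2}$ and $z_1\le2/M$. The partition functions of one branch are
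\[
Z_{--}=z_0,\qquad Z_{+-}=Z_{-+}=z_0+\alpha z_1,\qquad Z_{++}=z_0+2\alpha z_1+\alpha^2z_0 .
\]
For large $M$ it follows that
\[
\frac{Z_{++}Z_{--}}{Z_{+-}Z_{-+}}=1+\frac{\alpha^2(z_0^2-z_1^2)}{(z_0+\alpha z_1)^2}\ge e^{\alpha^2/3}.
\]
The $M$ branches thus induce a coupling $J'$ between $a^*$ and $b^*$ with $e^{4J'}\ge M^5$. In particular $J'>J$.

The all-minus configuration of a branch has weight $1$. Hence a branch contains a plus with probability at most $Z_{++}-1\le2\alpha^2$, whatever the spins at $a^*,b^*$. There are at most $MB$ slots, and
\[
MB(2\alpha^2)^2=10800\,M^{-1/4}\log^2M<1/32
\]
for large $M$. If $s_{a^*}=s_{b^*}=-1$, all branches are entirely minus with probability $z_0^{-M}>3/4$.

These three strict inequalities persist for small $\omega>0$, by continuity. The frames have at most $N$ spins and slots, with $N$ depending only on $N_0$ and $k$. So there are finitely many of them, and one $\omega>0$ works for all.

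Add fields at $a^*,b^*$ which cancel the fields induced there. Give the two end bonds the coupling $J''>J$ defined by
\[
\tanh^2J''\,\tanh J'=\tanh J .
\]
The frame is now exactly a link. If its terminals are minus, then $a^*$ and $b^*$ are both minus with probability at least $(1+3M^{-4})^{-1}$. Thus (\ref{good}) holds.

Each bond and each site of the thickened wire receives its parameter from only one frame, so finitely many values occur. If $\kappa\le1/(33N^2)$, Lemma \ref{fill} shows that the bound $\lambda\le32N\kappa$ passes from the $W_i$ to their bundle. Induction completes the proof.
\end{proof}

\subsection{The geometry}

A {\it $C$-layout} of a graph with degrees at most $C$ is a map $\phi=(\phi_1,\phi_2,\phi_3)$ from its vertices to $\Z\times\mathbb R^2$ with two properties. Adjacent vertices are mapped within distance $C$ of each other, and at most $C$ vertices are mapped into any unit cube.

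\begin{lemma}\label{layout}
There is a constant $C$ such that, for every $L\ge2$, some wire has a $C$-layout in $[0,L]\times[0,CL]^2$ with its terminals at $(0,0,0)$ and $(L,0,0)$.
\end{lemma}

The bundles cannot be nested evenly, since the number of branches would then grow exponentially with the distance from a terminal. We use short pieces near the ends of each bundle and long ones in its middle.

\begin{proof}
{\it The intervals.} We subdivide $\{1,\dots,L\}$ recursively, down to single points. Every interval $I$ with at least two points that occurs will carry a spacing function
\begin{equation}\label{spacing}
D_I(x)=\min\Big\{16\,d_I(x)^{3/4},\ \frac{D_{\hat I}(x)}{2k}\Big\},\qquad x\in I .
\end{equation}
Here $d_I(x)$ is the distance from $x$ to $\Z\setminus I$, and $\hat I$ is the parent of $I$. For the initial interval the second term is omitted. We maintain the inequality
\begin{equation}\label{kraft}
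\sum_{x\in I}D_I(x)^{-3/2}\le1 ,
\end{equation}
which implies $D_I\ge1$. The first term of (\ref{spacing}) contributes at most $\frac2{64}\sum_{j\ge1}j^{-9/8}<\frac12$ to this sum. In particular (\ref{kraft}) holds initially.

Suppose it holds for $I$. Give $x\in I$ the weight $(2k/D_I(x))^{3/2}$, so that the total weight is at most $(2k)^{3/2}$. Going from left to right, cut off the longest piece of weight at most $1/2$, or a single point if that point is heavier. Two consecutive pieces together weigh more than $1/2$. Hence there are at most $4(2k)^{3/2}+1\le B$ pieces. Each piece with two or more points satisfies (\ref{kraft}), since the second term of (\ref{spacing}) contributes at most its weight.

For $k>8$ the endpoints of $I$ have weight greater than $1$, so each is a piece by itself. In particular the recursion ends. Let $W(\{x\})$ be an edge, and let $W(I)$ be the bundle of the wires of the pieces of $I$.

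{\it The positions.} Label the $M$ branches of each bundle by $v\in\{0,\dots,k-1\}^2$. Let $I_1\supset\dots\supset I_j$ be the chain from the initial interval to $I=I_j$. A copy of $W(I)$ is specified by an address $(v_1,\dots,v_{j-1})$.

Its vertices $a',b'$ receive this address, and their abscissas are the left and right endpoints of $I$. The junctions of its branch $v_j$ receive the address $(v_1,\dots,v_j)$. The abscissa of $c_{i-1}$ is the left endpoint of the $i$-th piece, and that of the last junction is the right endpoint of $I$. A vertex with abscissa $x$ and address $(v_i)$ is placed at
\[
\Big(x,\ \sum_iD_{I_i}(x)\,v_i\Big).
\]
The two outer terminals are placed as in the statement. The last two coordinates lie in $[0,32kL^{3/4}]$.

{\it Edges are short.} The two outermost edges have length at most one. Along a gate, the abscissa is an endpoint of $I$ and does not change, while the address gains one entry. The displacement is at most $16k$.

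Along any other edge the address $(v_1,\dots,v_j)$ is fixed, and the abscissa changes by at most one, inside $I_j$. By (\ref{spacing}) and induction, each $D_I^{4/3}$ is Lipschitz with constant $16^{4/3}$. Also $D_{I_i}\ge(2k)^{j-i}$ on $I_j$. So $D_{I_i}$ changes by at most $16^{4/3}(2k)^{-(j-i)/3}$, and the sum over $i$ is bounded.

{\it Vertices do not accumulate.} Fix the abscissa $x$, and take two addresses of equal length which first differ at the entry $i$. The corresponding points are at distance at least
\[
D_{I_i}(x)\Big(1-(k-1)\sum_{l\ge1}(2k)^{-l}\Big)\ge\frac12 .
\]
Among the intervals with at least two points that contain $x$, only the smallest can have $x$ as an endpoint. Hence only the two smallest place vertices at abscissa $x$. So at most three address lengths occur at $x$, and each address is shared by a bounded number of vertices.
\end{proof}

The following lemma is proved in the Appendix.

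\begin{lemma}\label{route}
For every $C$ there are positive integers $N_0,\Gamma$ with the following property. Let a finite graph have a $C$-layout $\phi$ with $0\le\phi_1\le L$. Then some $N_0$-thickening of it is a subgraph of $\Z^3$, contained in the slab $-\Gamma\le x_1\le\Gamma(L+1)$. The tree of a vertex $v$ lies within distance $N_0$ of $\Gamma\phi(v)$. It touches the left face of the slab if $\phi_1(v)=0$, and the right face if $\phi_1(v)=L$.
\end{lemma}

\subsection{Proof of Theorem \ref{order}}

Lemmas \ref{wire}--\ref{route} give links in $\Z^3$ with arbitrarily distant terminals $a,b$. Their parameters lie in one finite set, and their leak is at most $C\kappa$ for $\kappa\le1/C$. All unused bonds and sites receive the parameter $0$.

Let $F$ be either the whole output, or the output without $r_a,r_b$. For each value of $(s_a,s_b)$, the conditional law of $F$ is within total variation distance
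\[
\theta=\sqrt{C\kappa}+2(1-2\eps)
\]
of its law given $(-,-)$. Choose $\eps_0<1/2$ so that $\kappa\le1/C$ and $\tanh J-2\theta\ge1/2$ on $[\eps_0,1/2]$.

(a) The spin $s_a$ is uniform. So the mean of $|\langle s_a\mid F\rangle|$ is the total variation distance between the laws of $F$ given $s_a=\pm1$, which is at most $2\theta$. Hence
\[
\E\,\Cov(s_a,s_b\mid F)=\tanh J-\E\big[\langle s_a\mid F\rangle\langle s_b\mid F\rangle\big]\ge\tanh J-2\theta\ge\tfrac12 .
\]
For the second choice of $F$ we have $\Cov(r_a,r_b\mid F)=(1-2\eps)^2\Cov(s_a,s_b\mid F)$. By Pinsker's inequality, the mutual information of two signs is at least half their squared covariance. Jensen's inequality now gives the second bound.

(b) Put $a$ at the origin, and let $\E^\pm$ refer to the link conditioned on $s_b=\pm1$. If $b\notin\Lambda$, monotonicity in the boundary condition gives
\[
m^+_\Lambda(R)\ge\langle s_a\mid R,\ s_b=+1\rangle,\qquad m^-_\Lambda(R)\le\langle s_a\mid R,\ s_b=-1\rangle .
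\]
Therefore $\E^+m^+_\Lambda\ge\tanh J$, and
\[
\E^+m^-_\Lambda\le\E^-m^-_\Lambda+4\theta\le-\tanh J+4\theta .
\]
The difference is at least $1$.

Let $b\to\infty$ along a sequence for which each parameter is eventually constant and the laws conditioned on $s_b=+1$ converge weakly. The limit is a Gibbs state for the limiting parameters, and it does not depend on $\eps$. The inequality concerns a local function of $R$, so it passes to the limit. \qed

\section{A Singular Point of the Entropy}

We now construct tags whose terminal passes from hidden to visible in a very short interval of noise levels. Define the {\it visibility} $V$ of a tag as the total variation distance between $Q_+$ and $Q_-$.

A {\it lattice tag} is a tag in $\Z^3$ whose terminal is at the origin and has a single bond, of coupling $J$, and whose interior lies in $\{x_1\ge1\}$. Its {\it radius} is the largest distance of one of its sites from the origin. Changing the terminal changes each Boltzmann weight by a factor of at most $e^{2J}=M^2$, and leaves their sum unchanged. So $|Q_+-Q_-|\le M^2Q_-$, and
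\begin{equation}\label{mask}
\lambda\le2M^2V .
\end{equation}

\subsection{Two operations}

\begin{lemma}\label{ops}
(a) There are an operation $\mathcal D$ on lattice tags and constants $\eta_0,C_1>0$ such that, for every $\eps$,
\begin{align*}
\lambda(\T)\le\eta_0,\ \ \kappa\le1/C_1\quad&\Longrightarrow\quad\lambda(\mathcal D\T)\le\lambda(\T)/2+C_1\kappa,\\
V(\T)\ge1/2\quad&\Longrightarrow\quad V(\mathcal D\T)\ge1/2 .
\end{align*}
(b) For each $\tau>0$ there are an operation $\mathcal U$ on lattice tags and a constant $C_2$ such that, for every $\eps$,
\begin{align*}
\lambda(\T)+\kappa\le1/C_2\quad&\Longrightarrow\quad\lambda(\mathcal U\T)\le C_2(\lambda(\T)+\kappa),\\
V(\T)\ge\tau\quad&\Longrightarrow\quad V(\mathcal U\T)\ge1/2 .
\end{align*}
The operations do not depend on $\eps$. Each multiplies the radius by at most a constant, and takes its new parameters from a fixed finite set.
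\end{lemma}

\begin{proof}
{\it The graphs.} For $\mathcal D$, join a vertex $a'$ to $M$ vertices $c_1,\dots,c_M$. From each $c_i$ run $m=\lceil64\log M\rceil$ wires, each ending at a vertex of its own, which we call a tip. For $\mathcal U$, run $m'=\lceil32/\tau^2\rceil$ wires directly from $a'$ to tips. In both cases a copy of $\T$ will be attached at every tip. Let $n$ be the number of tips.

{\it Placing them in the lattice.} Let $D\ge2$ be an integer, and put $L=nD$. Place $a'$ and the $c_i$ at the origin. Use the wire of Lemma \ref{layout}, and shear its $l$-th copy by adding $lx_1/n$ to the second coordinate. The $l$-th tip is then at $(L,lD,0)$. Since $n$ is fixed, this is a $C$-layout with $C$ independent of $D$.

Apply Lemma \ref{route}. If $\T$ has radius $\ell$, take $D=2\ell+2N_0+1$. Attach a translate of $\T$ at a site where the tree of each tip touches the right face. The interiors of these copies lie outside the slab and are disjoint. Let $a^*$ be a site where the tree of $a'$ touches the left face. Put the new terminal just to its left, joined to it with coupling $J$, and translate so that this terminal is the origin. The new radius is at most a constant times $\ell$.

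{\it The parameters.} Make each thickened wire a link by Lemma \ref{wire}. The trees of $a'$, the $c_i$ and the tips consist of stiff bonds. The edges from $a'$ to the $c_i$ are gates of activity $\alpha^2$. Cancel the induced field at $a^*$. The result is a lattice tag. It is obtained by filling a frame of bounded size, whose slots hold the wires and the copies of $\T$.

As before, we estimate at $\omega=0$. There are finitely many frames, and their laws given the terminal converge as $\omega\to0$. So one small $\omega>0$ changes all the probabilities below by as little as we wish, uniformly in $\T$ and $\eps$. Note that $s_{a^*}$ differs from the terminal with probability at most $M^{-2}$.

{\it Part (a).} Each of the $2Mm$ slots is active with probability at most $\alpha^2+M^{-2}\le2\alpha^2$. Thus
\[
\gamma\le8Mm\alpha^4,\qquad p_0\ge1-(1+Mm)M^{-2}.
\]
For large $M$, (\ref{good}) holds with strict inequalities. Lemma \ref{fill}, with $\eta=\lambda(\T)+C\kappa$, gives the first implication.

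If $V(\T)\ge1/2$, some event for the output of $\T$ has probabilities under $Q_+$ and $Q_-$ which differ by at least $1/2$. Given the spin of $c_i$, this event occurs independently in the $m$ copies attached to $c_i$. Its probabilities for the two values of that spin differ by at least $\frac12\tanh J\ge\frac14$. By Hoeffding's inequality we can decode the spin of $c_i$ with error at most $e^{-m/32}\le M^{-2}$.

Declare the terminal plus if some $c_i$ is decoded as plus. For either value of the terminal, the error is at most
\[
M^{-2}+M^{-1}+(1+\alpha^2)^{-M}<1/4 .
\]
Hence $V(\mathcal D\T)\ge1/2$.

{\it Part (b).} The first implication follows from Lemma \ref{fill}, since $p_0$ is bounded below over the finitely many frames. For the second, the two probabilities now differ by at least $\tau/2$. We can decode the terminal with error at most $M^{-2}+e^{-m'\tau^2/8}<1/4$.
\end{proof}

\subsection{A sharp threshold}

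\begin{lemma}\label{sharp}
There are lattice tags $\T_n$, with parameters in one finite set and with radii growing at most exponentially in $n$, and nested intervals $[\eps_n^-,\eps_n^+]\subset(0,1/2)$ of lengths $\delta_n=2^{-n}\delta_0$, such that
\[
V(\T_n)\ge1/2\ \text{ at }\eps_n^-,\qquad \lambda(\T_n)\le1/8\ \text{ at }\eps_n^+ .
\]
\end{lemma}

\begin{proof}
Take $\tau=\eta_0/(2M^2)$ in Lemma \ref{ops}. Choose $0<\eta_1\le\min(\eta_0,1/8)$ with $2C_2\eta_1\le\min(\eta_0,1)$. Then choose $q$ with $2^{-q}\eta_0\le\eta_1/2$. Finally choose $\eps_0^-<1/2$ so that, on $[\eps_0^-,1/2]$,
\[
\kappa\le\min\{\eta_1,\ 1/C_1,\ \eta_1/(4C_1)\}.
\]
On this interval, $\mathcal D^q$ turns a leak at most $\eta_0$ into a leak at most $\eta_1$. Likewise $\mathcal U$ turns a leak at most $\eta_1$ into a leak at most $\eta_0$.

We will maintain $V\ge1/2$ at $\eps_n^-$ and $\lambda\le\eta_1$ at $\eps_n^+$. Let $\T_0$ be a straight path of spins without fields, joined to the terminal with coupling $J$. Take the path long, and then its internal coupling large. A majority vote shows that $V\ge1/2$ at $\eps_0^-$. By continuity, $\lambda\le\eta_1$ at some $\eps_0^+\in(\eps_0^-,1/2)$.

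Given $\T_n$, let $\bar\eps$ be the midpoint of its interval. There are two cases.
\begin{itemize}
\item If $V(\T_n)<\tau$ at $\bar\eps$, then $\lambda(\T_n)\le\eta_0$ there, by (\ref{mask}). Take $\T_{n+1}=\mathcal D^q\T_n$ and the interval $[\eps_n^-,\bar\eps]$.
\item Otherwise take $\T_{n+1}=\mathcal D^q\,\mathcal U\T_n$ and the interval $[\bar\eps,\eps_n^+]$.
\end{itemize}
In both cases Lemma \ref{ops} gives the two required bounds. Each step uses at most $q+1$ operations.
\end{proof}

\subsection{Proof of Theorem \ref{entropy}(b)}

Let $\eps_c$ be the common point of the intervals. Choose a power of two $A$ such that $\T_n$ fits in a cube of $A^n\times A^n\times A^n$ sites, for all $n\ge1$. Fix $\nu$ with
\begin{equation}\label{nu}
2^\nu>(2A)^3 .
\end{equation}

{\it One component.} The mutual information between a uniform terminal and the noisy interior of $\T_n$ is
\[
i_n(\eps)=g_n^0(\eps)-\tfrac12g_n^+(\eps)-\tfrac12g_n^-(\eps),
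\]
where $g_n^0$ and $g_n^\pm$ are the entropies of $(Q_++Q_-)/2$ and $Q_\pm$. Each of these is the output entropy of a ferromagnet on the interior of $\T_n$: one adds the field $0$ or $\pm J$ at the neighbor of the terminal.

By Pinsker's inequality, $i_n\ge V^2/2$. Also $i_n$ is at most half the relative entropy of $Q_+$ with respect to $Q_-$, hence at most $\lambda/2$. Thus
\[
0\le i_n\le1,\qquad i_n(\eps_n^-)-i_n(\eps_n^+)\ge1/16 .
\]

There are $c>0$ and $l_0$, depending only on $\nu$, with the following property. Every sequence $f(0),f(1),\dots$ in $[0,1]$ with $|f(1)-f(0)|\ge1/16$ has a $\nu$-th finite difference of size at least $2c$, starting at some index $l\le l_0$. Otherwise a pointwise limit would give a bounded nonconstant sequence whose $\nu$-th differences all vanish. Such a sequence is a polynomial, which is impossible.

Apply this to $f(l)=i_n(\eps_n^-+l\delta_n)$, $0\le l\le l_0+\nu$, for large $n$. We obtain a $\nu$-th difference $\Delta_n$ of step $\delta_n$, taken at points which tend to $\eps_c$, with $|\Delta_ni_n|\ge2c$. So one of the three ferromagnets, which we call $\mathcal F_n$, has output entropy $g_n$ with
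\begin{equation}\label{diff}
|\Delta_ng_n|\ge c .
\end{equation}

{\it The source.} Let $2\le n_1<n_2<\cdots$ increase rapidly. Put $p_j=(2A)^{n_j}$, and require $p_j\le A^{n_{j+1}}$. The {\it cubes of level $j$} are the translates by $p_j\Z^3$ of
\[
[\,p_j/2,\ p_j/2+A^{n_j})^3 .
\]
They cover a fraction $8^{-n_j}$ of the lattice. All lengths involved are powers of two, so two cubes are nested or disjoint. Place a copy of $\mathcal F_{n_j}$ in each cube of level $j$ that lies in no cube of higher level. Set all other parameters to zero. All components are finite, so the Gibbs state is unique and the components are independent.

A box $\Lambda_L$ meets the cubes of level $j$ only if $L\ge p_j/4$. Hence they cover at most a fraction $125\cdot8^{-n_j}$ of it, for every $L$. The high levels are therefore negligible, uniformly in $L$, while any finite number of levels gives a periodic arrangement. It follows that the copies of $\mathcal F_{n_j}$ have a density $\rho_j\in[\frac12p_j^{-3},p_j^{-3}]$, that the limit (\ref{H}) exists, and that
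\begin{equation}\label{sum}
H(\eps)=\log2+\sum_j\rho_jG_j(\eps),\qquad G_j=g_{n_j}-|\mathcal F_{n_j}|\log2 .
\end{equation}
Here $|\mathcal F_n|$ is the number of sites, and $|\rho_jG_j|\le8^{-n_j}$.

Apply $\Delta_{n_j}$ to (\ref{sum}). By (\ref{diff}), the $j$-th term has size at least $\frac c2p_j^{-3}$.

The earlier $G_i$ are smooth near $\eps_c$. Their terms contribute at most $C\delta_{n_j}^\nu$, where $C$ depends only on $n_1,\dots,n_{j-1}$. By (\ref{nu}), this is below $\frac c8p_j^{-3}$ if $n_j$ is large enough.

The later terms contribute at most $2^\nu\sum_{i>j}8^{-n_i}$. This is below $\frac c8p_j^{-3}$ if $n_{j+1}$ is large enough. Choosing the $n_j$ successively, we get
\[
\frac{|\Delta_{n_j}H|}{\delta_{n_j}^\nu}\ \ge\ \frac{c}{4\delta_0^\nu}\Big(\frac{2^\nu}{(2A)^3}\Big)^{n_j}\longrightarrow\infty .
\]
For a function of class $C^\nu$ near $\eps_c$ the left side would be bounded. \qed

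\section{Low Noise and Low Dimension}

\subsection{Proof of Theorem \ref{entropy}(a)}

We sum the high-field expansion of \cite{ZKD}. Take a ferromagnet on $N$ sites of $\Z^3$, with parameters bounded by a fixed constant. Let $R^E$ be $R$ with the signs in $E$ reversed. Then
\[
Q(R)=(1-\eps)^NP(R)\,\Xi(R),\qquad \Xi(R)=\sum_E\Big(\frac{\eps}{1-\eps}\Big)^{|E|}\frac{P(R^E)}{P(R)} .
\]
The summand factorizes over the connected components of $E$. For small complex $\eps$, a component with $n$ sites has weight at most $(C|\eps|)^n$ in modulus.

For such a gas of connected sets, the cluster expansion \cite{KP} gives $\log\Xi=\sum_X\varphi_X$ on a disc around $\eps=0$ which does not depend on $N$. Here $X$ runs over connected sets, $\varphi_X$ is analytic in $\eps$ and depends only on the signs in $X$ and next to it, and
\[
\sum_{X\ni x}e^{|X|}\sup|\varphi_X|\le1\qquad\text{for every site }x .
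\]

The marginal of $Q$ on $n$ sites is a polynomial in $\eps$, of total variation norm at most $(1+2|\eps|)^n$. The function $\varphi_X$ involves at most $7|X|$ signs. So, on a possibly smaller disc, $\sum_RQ\log\Xi$ is analytic and bounded by $N$. Likewise $\log P(R)$ is a constant of size $O(N)$ plus $O(N)$ bounded terms, each involving at most two signs.

The output entropy is thus analytic and $O(N)$ on a fixed disc. The series (\ref{sum}) converges uniformly there. \qed

\subsection{Proof of Proposition \ref{plane}}

Let $\Sigma_{xy}=\E\,\Cov(s_x,s_y\mid R)$ and $w=4\eps(1-\eps)/(1-2\eps)^2$. Given the spins, the errors $s_x-r_x/(1-2\eps)$ are independent, with mean $0$ and variance $w$. The conditional mean is at least as good an estimator as this linear one, so $0\le\Sigma\le wI$ as matrices. (For Gaussian noise this argument appears in \cite{AM}.) Therefore
\[
\sum_y\Sigma_{ay}^2\le w\,\Sigma_{aa}\le w .
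\]

For $1\le j<L$, let $\Pi_j$ be the set of sites at distance $j$ from $a$. It has at most $8j$ sites and separates $a$ from $b$. Given $R$, let $f$ be the conditional mean of $s_b$ given the spins on $\Pi_j$. By the Markov property, $\Cov(s_a,s_b\mid R)=\Cov(s_a,f\mid R)$.

Since $|f|\le1$, the function $\sum_{y\in\Pi_j}s_y-f$ is increasing. Increasing functions of a ferromagnet have nonnegative covariance (the FKG inequality \cite{FV}), so
\[
0\le\Sigma_{ab}\le\sum_{y\in\Pi_j}\Sigma_{ay}.
\]
Hence $\sum_{y\in\Pi_j}\Sigma_{ay}^2\ge\Sigma_{ab}^2/(8j)$. Summing over $j$ gives $\Sigma_{ab}^2\log L\le8w$. \qed

\section{Summary}

A ferromagnet in three dimensions can carry a spin over any distance while hiding it from a receiver who sees every site through a fixed noisy channel. As a result, the random-field Ising model at replica index $1$ can have long-range order, and the entropy of a hidden ferromagnet can have a singularity of finite order at a physical noise level. Ferromagnetism and bounded nearest neighbor interactions are therefore not enough to extend the one-dimensional theory.

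The role of the dimension is visible in the construction. A bundle of $M$ branches can hide almost $M$ pieces in series, while in three dimensions its branches need a width of only $\sqrt M$. In two dimensions they would need a width of $M$, and Proposition \ref{plane} shows that no other design gives a hidden wire.

Our sources are inhomogeneous, and they use vanishing couplings and fields of both signs. The theorems say nothing about the homogeneous Ising model, or about the smoothness of the entropy in two dimensions. We have not tried to make the order $\nu$ small.

\section*{Appendix: Proof of Lemma \ref{route}}

Rounding $\phi$ and increasing $C$, we may assume that $\phi$ takes values in $\Z^3$ and that $C$ is an integer. Give each vertex with $\phi_1\in\{0,L\}$ an extra half-edge, which will lead to the corresponding face. Choose one endpoint of every edge or half-edge as its base. A vertex is its own base.

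Color the vertices, edges and half-edges so that two of them have different colors whenever the images of their bases are within distance $2C+4$. Each object conflicts with a bounded number of others, so a bounded set of colors $\{1,\dots,q\}$ suffices. Put $\Gamma=4q$.

Represent a vertex $v$ of color $c$ by the vertical segment
\[
\big\{(\Gamma\phi_1(v)+2c,\ \Gamma\phi_2(v)+2c,\ x_3):\ |x_3-\Gamma\phi_3(v)|\le(C+1)\Gamma\big\}.
\]
Let $vv'$ be an edge with base $v$ and color $c'$. The horizontal plane $x_3=\Gamma\phi_3(v)+c'$ meets the segments of both $v$ and $v'$. Join them in this plane by a simple path whose inner sites all have an odd horizontal coordinate. We can keep the path within distance one of the rectangle spanned by its ends. For a half-edge, use its plane in the same way: take one step in the second direction, and then go straight to the face.

Every object lies in the slab, and within distance $(C+2)\Gamma$ of $\Gamma$ times the image of its base. So objects whose bases have images more than $2C+4$ apart are disjoint. Among the remaining pairs, two segments have different horizontal positions modulo $\Gamma$, and two paths have different heights modulo $\Gamma$. A path meets segments only where it is attached to them, since both horizontal coordinates of a segment are even.

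Add each path, except for its last bond and last site, to the segment of its base. Add the path of each half-edge entirely. The resulting trees and the remaining bonds form the required thickening. \qed

\end{document}
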